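\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,boxedminipage}
\usepackage[noend]{algpseudocode}
\newcommand{\opt}{\ensuremath{\mathtt{opt}}}
\newcommand{\fopt}{\ensuremath{\mathtt{fopt}}}

\begin{document}
\title{The Limits of Budget Feasible Mechanisms in Competitive Markets with Indivisible Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Competitive Markets with Indivisible Agents}
\institute{}
\maketitle

\begin{abstract}
A procurement market is $\theta$-competitive if the efficiencies of its agents differ by a factor of at most $\theta$. Klumper and Sch\"afer introduced this notion. They gave a truthful budget feasible 2-approximation for divisible agents when $\theta\le2$, and a lower bound of $3-1/\theta$ for indivisible agents against the fractional optimum. We study how far deterministic mechanisms can go when agents are indivisible. First, their lower bound cannot be raised: for additive valuations, one polynomial time mechanism attains $3-1/\theta$ for all $\theta$ simultaneously. Second, against the integral optimum there is a sharp threshold. If the range of the efficiencies is known and running time is unrestricted, a guarantee of 2 is attainable for all monotone subadditive valuations if and only if $\theta\le2$. The optimal guarantee is exactly 2 for $1<\theta\le2$, and it jumps to at least $1+\sqrt2$ for every $\theta>2$. If the range is unknown, the optimal guarantee is still 2 for $1<\theta\le(1+\sqrt5)/2$, while for $\theta>1+\sqrt2$ it exceeds 2 even for three agents with an additive valuation.
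\end{abstract}

\section{Introduction}

In a budget feasible procurement auction, an auctioneer hires agents whose costs are private. The auctioneer wants a valuable set of agents, but the payments must both make truthful bidding a dominant strategy and fit in a fixed budget. A mechanism is compared with the best set that the budget could buy if the costs were public.

The standard model lets the costs be arbitrary, although agents who survive in the same market tend to offer similar value for money. Klumper and Sch\"afer~\cite{KS} capture this by calling a market \emph{$\theta$-competitive} if no agent is more than $\theta$ times as efficient as another. They also point out that the auctioneer may know the smallest and largest efficiency from past experience. We refer to this stronger assumption as a \emph{known range}.

For divisible agents and additive valuations, they obtain a guarantee of 2 when $\theta\le2$. Amanatidis et al.~\cite{AKMST} later reached 2 without assuming competitiveness. For indivisible agents, \cite{KS} proves a lower bound of $3-1/\theta$ against the fractional optimum, but gives no mechanism. We know of no later work on this case. Can that lower bound be improved? And how competitive must a market be for a guarantee of 2 to be possible without dividing any agent?

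\paragraph{Our Contributions.}
In Section~\ref{sec:add} we show that $3-1/\theta$ is the exact answer for additive valuations and the fractional optimum. The mechanism runs in polynomial time and needs to know neither $\theta$ nor the range.

Section~\ref{sec:known} contains our main result, which concerns the integral optimum and monotone subadditive valuations. Each agent offers a public amount of service, its \emph{size}, and efficiency means size per unit cost. With a known range, we give a deterministic mechanism with guarantee $\lceil\theta\rceil$. For $1<\theta\le2$ this is optimal, even among universally truthful randomized mechanisms. We then construct, for every $\theta>2$, a market in which no deterministic mechanism beats $1+\sqrt2$. So in the statement ``guarantee 2 for $\theta\le2$'', neither number can be improved. The threshold is the same for XOS valuations.

In Section~\ref{sec:unknown} only $\theta$ is known. We obtain the optimal guarantee of 2 for $1<\theta\le\varphi=(1+\sqrt5)/2$, and a guarantee of $\lceil\theta\rceil+1$ in general. We also show that 2 is out of reach for additive valuations once $\theta>1+\sqrt2$. We do not determine the exact threshold for an unknown range.

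The mechanisms of Sections~\ref{sec:known} and~\ref{sec:unknown} may take exponential time. The lower bounds hold regardless of running time.

\begin{table}[t]
\centering
\setlength{\tabcolsep}{4pt}
\caption{Guarantees of deterministic mechanisms for indivisible agents.}
\begin{tabular}{|l|l|c|c|c|}
\hline
\bf Valuation, optimum & \bf Range & $\theta$ & \bf Upper & \bf Lower\\
\hline\hline
Additive, fractional & either & $\theta\ge1$ & $3-1/\theta$ & $3-1/\theta$ \cite{KS}\\
Additive, integral & unknown & $\theta\ge2.52$ & $3-1/\theta$ & $1+\sqrt2$\\
\hline
Subadditive, integral & known & $1<\theta\le2$ & 2 & 2\\
 & known & $\theta>2$ & $\lceil\theta\rceil$ & $1+\sqrt2$\\
 & unknown & $1<\theta\le\varphi$ & 2 & 2\\
 & unknown & $\varphi<\theta\le2$ & 3 & 2\\
 & unknown & $\theta>2$ & $\lceil\theta\rceil+1$ & $1+\sqrt2$\\
\hline
\end{tabular}
\end{table}

\paragraph{Related Work.}
The model is due to Singer~\cite{Singer}. For additive valuations and unrestricted costs, Chen et al.~\cite{CGL} proved lower bounds of 2 for randomized and $1+\sqrt2$ for deterministic mechanisms. Our lower bounds build on theirs. In particular, Lemma~\ref{lem:hub} extends their three-agent argument to many agents, which is what brings the spread of the efficiencies down to $2+\epsilon$. Gravin et al.~\cite{GJLZ} obtained the optimal guarantees against the fractional optimum, namely 2 with randomization and 3 without. Section~\ref{sec:add} uses their pruning stage and a variant of their posted prices.

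For monotone submodular valuations, Han and Lu~\cite{HL} recently gave a deterministic guarantee of 3.796. Subadditive valuations were studied by Dobzinski et al.~\cite{DPS}. Bei et al.~\cite{BCGL} showed that a randomized mechanism with a constant guarantee exists, and that random posted prices achieve 2 under the promise that all agents together are affordable. Neogi et al.~\cite{NPS} gave a randomized $O(\log\log n)$-approximation in polynomial time with demand queries. Balkanski et al.~\cite{BGGST} gave a deterministic clock auction with guarantee $O(\log n/\log\log n)$. From their work we take the idea of holding on to one feasible set while lowering the prices of the other agents.

\section{Preliminaries}

We scale the budget to 1. Each agent $i$ in a finite set $A$ has a private cost $c_i\in(0,1]$ and a public size $w_i>0$, and is either hired entirely (it \emph{wins}) or not at all. We write $c(S)$ and $w(S)$ for sums over $S$. The public valuation $v:2^A\to\mathbb R_{\ge0}$ has $v(\emptyset)=0$, is monotone, and is \emph{subadditive}: $v(S\cup T)\le v(S)+v(T)$. It is \emph{XOS} if it is a maximum of non-negative additive functions.

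Whenever we speak of an \emph{additive} valuation, we mean $v(S)=\sum_{i\in S}v_i$ with $w_i=v_i$. Otherwise the sizes are arbitrary. They play the role of the amounts to which the type valuation functions of~\cite{KS} are applied, and need not equal the values $v(\{i\})$.

A set $X$ is \emph{affordable} if $c(X)\le1$. Let $\opt$ be the largest value of an affordable set. For additive valuations, let $\fopt\ge\opt$ be the optimum of the fractional knapsack problem.

\begin{definition}
An instance is \emph{$\theta$-competitive}~\cite{KS} if $\max_i w_i/c_i\le\theta\min_i w_i/c_i$. The \emph{range is known} if the mechanism is also given a number $r>0$ such that $rw_i\le c_i\le\theta rw_i$ for all $i$.
\end{definition}

A cost profile is \emph{admissible} if it satisfies the assumption under consideration. A mechanism maps declared costs to a winning set $W$ and payments. An agent's utility is its payment, minus its cost if it wins. We require mechanisms to be \emph{truthful} (declaring the true cost is a dominant strategy), \emph{individually rational} (truthful agents have non-negative utility) and \emph{budget feasible} (the payments sum to at most 1). A mechanism has \emph{guarantee} $\gamma$ if $\gamma\, v(W)\ge\opt$ on all admissible profiles. We say so explicitly when $\opt$ is replaced by $\fopt$.

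Our mechanisms meet the three requirements on all profiles, admissible or not. Our lower bounds hold even if the requirements are imposed only on admissible profiles and deviations between them. They use the following standard fact.

\begin{lemma}\label{lem:pay}
Suppose that agent $i$ wins with cost $c_i$ in a deterministic mechanism. If $i$ alone lowers its cost, and both profiles are admissible, then $i$ still wins and is paid at least $c_i$.
\end{lemma}
\begin{proof}
Let $p\ge c_i$ be the old payment. Let $x'\in\{0,1\}$ and $p'$ be the allocation and payment at $c_i'<c_i$. Truthfulness gives $p-c_i\ge p'-x'c_i$ and $p'-x'c_i'\ge p-c_i'$. Adding these gives $x'=1$, and then the second gives $p'\ge p$. \qed
\end{proof}

All our mechanisms are \emph{clock auctions}. Every agent starts \emph{active} with price $p_i=1$, and agents declaring more than 1 leave at once. To \emph{offer} $\pi$ to $i$ means to replace $p_i$ by $\min\{p_i,\pi\}$. If its declared cost now exceeds $p_i$, the agent leaves for good; otherwise it \emph{accepts}. The auction's decisions depend only on public data and on the responses so far. The winners are active agents and are paid their current prices. Every clock auction is truthful and individually rational~\cite{MS}, so we only need to check budget feasibility and the guarantee.

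\section{Additive Valuations and the Fractional Optimum}\label{sec:add}

\paragraph{The Mechanism.}
Lines 1 to 3 below are the pruning stage of Gravin et al.~\cite{GJLZ}. In a competitive market, one pruned agent gives a lower bound on the cost of every other agent, and this lowers $\fopt$. If nobody is pruned there is no such bound, so we treat that case separately.

\begin{center}
\begin{boxedminipage}{11.5cm}
\textbf{\textsc{Prune}}
\begin{algorithmic}[1]
\small
\State Let $L$ be the largest value of an active agent, and offer $v_i/L$ to every $i$
\State Maintain the active set $S$, its most valuable agent $i^*$, the set $T=S\setminus\{i^*\}$, and $a=v_{i^*}$, $b=v(T)$
\State While $b>L$, raise $L$ continuously, offering $v_i/L$ to every $i\in S$; then fix $L,S,i^*,T,a,b$
\State If nobody has left, \textbf{return} the more valuable of $\{i^*\}$ and $T$
\State Offer $\pi/L$ to $i^*$, where $\pi=\min\{a,2a-b\}$; if $i^*$ leaves, \textbf{return} $T$
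\State Offer $qv_i/L$ to every $i\in T$, where $q=\min\{1,(L-\pi)/b\}$ ($q=1$ if $b=0$)
\State \textbf{return} all active agents
\end{algorithmic}
\end{boxedminipage}
\end{center}

In line 3 an agent leaves when its price is about to fall below its cost. Ties are broken by index, and the loop condition is checked after each departure. There are at most $|A|$ departures, so the mechanism runs in polynomial time.

\begin{lemma}\label{lem:prune}
After line 3 we have $\max\{a,b\}\le L\le a+b$. Moreover, \textsc{Prune} is budget feasible.
\end{lemma}
\begin{proof}
The first inequality follows from the initial choice of $L$ and the loop condition. If the loop is not entered, then $L=a$. If it ends because $L$ has risen, then $L=b$. If it ends because an agent leaves, then the remaining value $a+b$ is at least the previous value of $b$, which exceeded $L$. The total payment is at most $a/L$, $b/L$ or $(\pi+qb)/L$, and none of these exceeds 1. \qed
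\end{proof}

\begin{lemma}\label{lem:frac}
On a $\theta$-competitive instance, \textsc{Prune} returns a set $W$ with $\fopt\le(3-1/\theta)\,v(W)$.
\end{lemma}
\begin{proof}
If it returns in line 4, then $\fopt\le a+b\le2v(W)$. Otherwise some agent $j\notin S$ has $Lc_j\ge v_j$. With $\sigma=1/\theta$, it follows that $Lc_i\ge\sigma v_i$ for all $i$. The quantity $v_i-Lc_i$ is non-negative on $S$ and non-positive outside $S$. Hence an optimal fractional solution $\mathbf x$ satisfies
\begin{equation}\label{eq:lag}
\fopt\le L+\sum_{i\in A}(v_i-Lc_i)x_i\le L+\sum_{i\in S}(v_i-Lc_i).
\end{equation}

Suppose that $i^*$ leaves in line 5. Then $\pi<Lc_{i^*}\le a$, so $\pi=2a-b$. By \eqref{eq:lag} and $L\le a+b$,
\[
\fopt\le L+(b-a)+(1-\sigma)b\le(3-\sigma)b=(3-\sigma)v(W).
\]

Now suppose that $i^*$ accepts. Let $y$ be the value of the agents of $T$ that accept in line 6, so that $v(W)=a+y$. The other agents of $T$ have $Lc_i>qv_i$, and \eqref{eq:lag} gives
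\[
\fopt\le\big[L+(1-q)(b-y)\big]+(1-\sigma)(a+y).
\]
If $q=1$, then $y=b$ and the bracket is $L\le a+y$. If $q<1$, the bracket is at most $L+(1-q)b=b+\pi\le2a$. In both cases $\fopt\le(3-\sigma)(a+y)$. \qed
\end{proof}

\paragraph{Lower Bound.}
We recall the example of~\cite{KS}. Take three agents of value 1 and cost $c$ slightly above $1/2$. A deterministic mechanism with a finite guarantee hires exactly one of them. Lower the cost of that agent to $c/\theta$. By Lemma~\ref{lem:pay} it remains the only winner, while $\fopt=1+1/c-1/\theta$ tends to $3-1/\theta$ as $c\to1/2$. Both profiles lie in the range $[c/\theta,c]$. Together with Lemmas~\ref{lem:prune} and~\ref{lem:frac}, this proves the following.

\begin{theorem}
For additive valuations and every $\theta\ge1$, the best guarantee of a deterministic mechanism against $\fopt$ is exactly $3-1/\theta$, whether or not the range is known. \textsc{Prune} attains it in polynomial time for all $\theta$ simultaneously.
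\end{theorem}

\section{Subadditive Valuations with a Known Range}\label{sec:known}

In this section we scale the sizes so that $r=1$, that is, $w_i\le c_i\le\theta w_i$. Let $k=\lceil\theta\rceil$.

\paragraph{The Mechanism.}
Under a subadditive valuation, even a very small agent can carry much of the value of a set. We therefore only make offers whose rejection proves that the agent is not needed.

The mechanism holds an \emph{incumbent} set $W$ whose prices fit in the budget. A \emph{challenger} is a set $X$ of active agents with $v(X)>k\,v(W)$. We take a challenger of smallest size and make offers to its members outside $W$. A rejection will show that no challenger containing the rejecting agent is affordable. If everyone accepts, some part of the challenger replaces $W$.

To find this part we use Graham's \emph{list scheduling}~\cite{Graham}. It starts from some initial parts and adds agents one at a time, each to a part of currently smallest size.

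\begin{lemma}\label{lem:list}
Suppose that list scheduling produces $t$ parts of total size at most $\omega$. If $d$ is the last agent added to part $Z$, then $t\cdot w(Z\setminus\{d\})+w_d\le\omega$.
\end{lemma}
\begin{proof}
Just before $d$ was added, all $t$ parts had size at least $w(Z\setminus\{d\})$. \qed
\end{proof}

\begin{center}
\begin{boxedminipage}{11.5cm}
\textbf{\textsc{Challenge}}
\begin{algorithmic}[1]
\small
\State Offer $\theta w_i$ to every agent $i$, and set $W=\emptyset$
\While{a challenger exists}
\State Let $X$ be a challenger of smallest size, and let $\omega=w(X)$
\State Offer $w_i+1-\omega$ to every $i\in X\setminus W$
\If{all of them accept}
\State List schedule $X\setminus W$ onto the $k$ initial parts $X\cap W,\emptyset,\dots,\emptyset$
\State Replace $W$ by the most valuable part
\EndIf
\EndWhile
\State \textbf{return} $W$
\end{algorithmic}
\end{boxedminipage}
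\end{center}

\begin{lemma}\label{lem:bf}
Every replacement of $W$ strictly increases $v(W)$. \textsc{Challenge} terminates and is budget feasible.
\end{lemma}
\begin{proof}
Let $Z$ be the part chosen in line 7. Subadditivity gives $v(Z)\ge v(X)/k>v(W)$. In particular $Z\not\subseteq W$, so list scheduling added some agent to $Z$. Let $d\in X\setminus W$ be the last one. By lines 1 and 4 and Lemma~\ref{lem:list},
\[
\sum_{i\in Z}p_i\le k\cdot w(Z\setminus\{d\})+w_d+1-\omega\le1 .
\]
Members of the incumbent receive no offers, so they stay active at these prices. Each round removes an agent or increases $v(W)$, so the loop ends. \qed
\end{proof}

\begin{lemma}\label{lem:apx}
\textsc{Challenge} has guarantee $k$.
\end{lemma}
\begin{proof}
On admissible profiles we maintain the following invariant:
\begin{equation}\label{eq:inv}
\text{every affordable $Y$ with $v(Y)>k\,v(W)$ consists of active agents.}
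\end{equation}
It holds after line 1, where nobody leaves, and increasing $v(W)$ preserves it. Suppose that an agent $i$ of such a set $Y$ leaves in line 4. At the start of that round $Y$ was a challenger, so $w(Y)\ge\omega$. But then
\[
c(Y)>(w_i+1-\omega)+w(Y\setminus\{i\})\ge1,
\]
a contradiction. At the end there is no challenger, so \eqref{eq:inv} gives $\opt\le k\,v(W)$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
For subadditive valuations and a known range, \textsc{Challenge} is truthful, individually rational and budget feasible, and has guarantee $\lceil\theta\rceil$.
\end{theorem}

\paragraph{Lower Bound.}
The two-agent argument of~\cite{Singer,CGL} works for every $\theta>1$. Take two agents of additive value 1, with costs in $[\frac12-\epsilon,\frac12+\epsilon]$ for a small $\epsilon$. A deterministic mechanism hires both at no more than one profile of the form $(x,1-x)$. Indeed, if it did so for $x<x'$, then by Lemma~\ref{lem:pay} it would pay at least $x'+(1-x)>1$ at $(x,1-x')$. Now take any distribution over deterministic mechanisms and any $N$ such profiles. At one of them the expected value is at most $1+1/N$, while $\opt=2$. So no guarantee below 2 is possible, even for universally truthful mechanisms.

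To go beyond 2, we use a \emph{hub} agent $0$ and $n\ge2$ \emph{rim} agents $1,\dots,n$. For parameters $0<\beta\le\beta'\le2\beta$, let
\begin{equation}\label{eq:wheel}
v(S)=\mathbf 1[0\in S]+
\begin{cases}
0&\text{if $S$ contains no rim agent,}\\
\beta'&\text{if $S$ contains all rim agents,}\\
\beta&\text{otherwise.}
\end{cases}
\end{equation}
This valuation is monotone and subadditive. The idea is that a mechanism cannot promise every rim agent a high price, so it must sometimes fall back on the hub. The hub then commands nearly the whole budget, even when its cost is so low that everyone is affordable.

\begin{lemma}\label{lem:hub}
Let $s>0$ and $0<m_1<\dots<m_{n+1}<h$ satisfy
\[
nh>1\qquad\text{and}\qquad s+h+(n-1)m_{n+1}\le1 .
\]
Suppose that a profile is admissible whenever the hub's cost is $s$ or one of the numbers $1-m_j$, each rim cost is $h$ or one of the numbers $m_j$, and at most one rim cost is $h$. Then no deterministic mechanism for the valuation \eqref{eq:wheel} has a guarantee below $\min\{1+1/\beta,\,1+\beta'\}$.
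\end{lemma}
\begin{proof}
A mechanism with a smaller guarantee has the following two properties.
\begin{itemize}
\item[(a)] If the hub and some rim agent are together affordable, then the hub wins or the whole rim wins. Otherwise the value is at most $\beta$, while $\opt\ge1+\beta$.
\item[(b)] If all agents are together affordable, then some rim agent wins. Otherwise the value is at most 1, while $\opt=1+\beta'$.
\end{itemize}
Call $m_1,\dots,m_{n+1}$ the \emph{levels}, and note that $s<1-m$ for every level $m$. Let $P(i,m)$ be the vector of rim costs in which agent $i$ has cost $h$ and the others have cost $m$. We write the hub's cost first in a profile.

\smallskip\noindent
\emph{Step 1: for every level $m$, there is an $i$ such that the hub wins at $(1-m,P(i,m))$.}
Otherwise, by (a), agent $i$ wins at $(1-m,P(i,m))$ for every $i$. By Lemma~\ref{lem:pay}, every rim agent is then paid at least $h$ at $(1-m,m,\dots,m)$. This exceeds the budget.

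\smallskip
There are $n+1$ levels and $n$ rim agents, so two levels $m<m'$ share the same $i$. Fix these. For a rim agent $d\ne i$, let $Q_d$ be obtained from $P(i,m')$ by lowering the cost of $d$ to $m$.

\smallskip\noindent
\emph{Step 2: the hub wins at $(1-m,Q_d)$ for every $d\ne i$.}
Suppose that it loses. Lower the remaining costs $m'$ to $m$ one at a time. The hub and $d$ are affordable throughout, so (a) always applies. If the hub loses before a step, then the whole rim wins. After the step, the agent whose cost was lowered is paid at least $m'$, by Lemma~\ref{lem:pay}. Since $m'+(1-m)>1$, the hub loses again. By induction the hub loses at $(1-m,P(i,m))$, contrary to the choice of $i$.

\smallskip\noindent
\emph{Step 3: the budget is exceeded.}
Consider the profile $(s,P(i,m'))$. By the choice of $i$ and Lemma~\ref{lem:pay}, the hub is paid at least $1-m'$. All agents are together affordable, so by (b) some rim agent $d$ wins. We have $d\ne i$, because $h>m'$. Now move to $(s,Q_d)$. Agent $d$ is paid at least $m'$, by Lemma~\ref{lem:pay}. The hub is paid at least $1-m$, by Step 2 and Lemma~\ref{lem:pay}. These payments sum to more than 1. \qed
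\end{proof}

\begin{lemma}\label{lem:inst}
Let $n\ge2$ and $\theta>2+\frac1{n-1}$. Even with a known range and $n+1$ agents, no deterministic mechanism has a guarantee below $1+\sqrt2$ for subadditive valuations, or below $1+\sqrt{n/(n-1)}$ for XOS valuations.
\end{lemma}
\begin{proof}
The assumption on $\theta$ is equivalent to $\frac1\theta+\frac1n+\frac{n-1}{n\theta}<1$. So there is an $h>1/n$ with
\[
\frac1\theta+h+(n-1)\frac h\theta<1 .
\]
Give the hub size $s=1/\theta$ and each rim agent size $h/\theta$. The admissible costs are then $[s,1]$ for the hub and $[h/\theta,h]$ for the rim. If all levels are chosen slightly above $h/\theta$, the hypotheses of Lemma~\ref{lem:hub} hold.

For the first bound, take $\beta=1/\sqrt2$ and $\beta'=\sqrt2$. For the second, take $\beta=\sqrt{(n-1)/n}$ and $\beta'=1/\beta$. Then $\beta'(n-1)/n=\beta$. Hence the value of a set $R$ of rim agents is the maximum of the additive functions $\beta'|R|/n$ and $\beta\cdot\mathbf 1[i\in R]$ for $i=1,\dots,n$. Adding the hub's term to each of them shows that $v$ is XOS. \qed
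\end{proof}

This market has two agent types in the sense of~\cite{KS}, except that the valuation function of the rim type is not concave. It uses the freedom to choose sizes: a rim agent is small but valuable on its own.

Every $\theta>2$ satisfies the hypothesis of Lemma~\ref{lem:inst} for large $n$. With Theorem~\ref{thm:upper} and the two-agent bound, we obtain our main result.

\begin{theorem}\label{thm:main}
For subadditive valuations and a known range, the best guarantee of a deterministic mechanism, with unrestricted running time, is exactly $2$ for $1<\theta\le2$ and at least $1+\sqrt2$ for every $\theta>2$. For XOS valuations as well, a deterministic guarantee of $2$ is attainable if and only if $\theta\le2$.
\end{theorem}

\section{Subadditive Valuations with an Unknown Range}\label{sec:unknown}

\paragraph{The Mechanism.}
\textsc{Challenge} used the range twice: lower bounds on the costs made rejections harmless, and upper bounds kept the prices of the incumbent low. We now derive both kinds of bounds from the agents' responses.

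The mechanism has parameters $t\ge\theta$ and $k$, and challengers are defined as before. If $\theta\le\varphi$ we set $t=\varphi$ and $k=2$. Otherwise we set $t=\lceil\theta\rceil$ and $k=t+1$.

\begin{center}
\begin{boxedminipage}{11.5cm}
\textbf{\textsc{Challenge-$\theta$}}
\begin{algorithmic}[1]
\small
\State Set $W=\emptyset$
\While{a challenger exists}
\State Let $X$ be a challenger of smallest size, and let $\omega=w(X)$
\State Offer $h_i=\dfrac{t\,w_i}{\omega+(t-1)w_i}$ to every $i\in X\setminus W$
\State If all of them accept, apply Rule 1 if $\theta\le\varphi$, and Rule 2 otherwise
\EndWhile
\State \textbf{return} $W$
\end{algorithmic}
\smallskip
{\small
\textbf{Rule 1.} Let $M\subseteq X\setminus W$ be inclusion-minimal with $v(M)>v(W)$. If $\sum_{i\in M}h_i\le1$, replace $W$ by $M$. Otherwise let $d$ be a smallest agent of $M$, let $H=X\setminus M$, and offer $t\,w_jh_d/w_d$ to every $j\in H$. If all accept, replace $W$ by $H\cup\{d\}$. If not, end the auction without winners.

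\smallskip
\textbf{Rule 2.} List schedule $X\setminus W$ onto $t$ empty parts in order of non-increasing size, and replace $W$ by the most valuable part.}
\end{boxedminipage}
\end{center}

\begin{lemma}\label{lem:bf2}
Every replacement of $W$ strictly increases $v(W)$. \textsc{Challenge-$\theta$} terminates and is budget feasible. On admissible profiles nobody leaves in Rule~1.
\end{lemma}
\begin{proof}
Subadditivity and monotonicity give $v(X\setminus W)>(k-1)v(W)$. Also, since $h_i/w_i$ is non-increasing in $w_i$, every $Z\subseteq X\setminus W$ with smallest agent $d$ satisfies
\begin{equation}\label{eq:h}
\sum_{i\in Z}h_i\le\frac{t\,w(Z)}{\omega+(t-1)w_d}.
\end{equation}

In Rule 2 we have $k-1=t$, so the chosen part $Z$ is more valuable than $W$. Its last agent $d$ is its smallest. By Lemma~\ref{lem:list}, the right side of \eqref{eq:h} is at most 1.

In Rule 1 we have $k=2$, so $M$ exists. If it replaces $W$, there is nothing to prove. Otherwise, minimality gives $v(M\setminus\{d\})\le v(W)$, and so
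\[
v(H\cup\{d\})\ge v(X)-v(M\setminus\{d\})>v(W).
\]
Moreover, \eqref{eq:h} gives $t\,w(M)>\omega+(t-1)w_d$, that is, $t\,w(H)<(t-1)(\omega-w_d)$. Since $t(t-1)=1$, this says $t^2w(H)<\omega-w_d$. The prices of $H\cup\{d\}$ therefore sum to at most
\[
h_d\Big(1+\frac{t\,w(H)}{w_d}\Big)=\frac{t\,w_d+t^2w(H)}{\omega+(t-1)w_d}<1 .
\]
On an admissible profile every $j\in H$ accepts, because $c_j\le t\,w_jc_d/w_d$ and $c_d\le h_d$. Termination follows as in Lemma~\ref{lem:bf}. \qed
\end{proof}

\begin{lemma}\label{lem:apx2}
\textsc{Challenge-$\theta$} has guarantee $k$.
\end{lemma}
\begin{proof}
We again maintain \eqref{eq:inv}. By Lemma~\ref{lem:bf2}, $v(W)$ never decreases and agents leave only in line 4. Suppose that $i$ leaves there and belongs to a set $Y$ that was a challenger at the start of the round. Then $w(Y)\ge\omega$, and $c_j\ge c_iw_j/(t\,w_i)$ for all $j$. Hence
\[
c(Y)\ge c_i\Big(1+\frac{\omega-w_i}{t\,w_i}\Big)=\frac{c_i}{h_i}>1 ,
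\]
so $Y$ is not affordable. We conclude as in Lemma~\ref{lem:apx}. \qed
\end{proof}

\begin{theorem}
For subadditive valuations and an unknown range, \textsc{Challenge-$\theta$} is truthful, individually rational and budget feasible. Its guarantee is $2$ for $\theta\le\varphi$, which is optimal when $\theta>1$, and $\lceil\theta\rceil+1$ for $\theta>\varphi$.
\end{theorem}

\paragraph{Lower Bound.}
All lower bounds of Section~\ref{sec:known} remain valid when the range is unknown. Different profiles may now lie in different ranges, and we use this to bound the spread needed for additive valuations. The case $a=\sqrt2$ below has the values of Chen et al.~\cite{CGL}.

\begin{theorem}
Let $1<a\le\sqrt2$ and $\theta-1/\theta>a+1/a$. For three agents with additive values $(a,1,1)$ and an unknown range, no deterministic mechanism has a guarantee below $1+a$. In particular, the best deterministic guarantee for additive valuations exceeds $2$ if $\theta>1+\sqrt2$, and is at least $1+\sqrt2$ if $\theta>(3+\sqrt{17})/\sqrt8\approx2.518$.
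\end{theorem}
\begin{proof}
After dividing by $a$, the valuation is \eqref{eq:wheel} with $n=2$, $\beta=1/a$ and $\beta'=2/a$. The bound of Lemma~\ref{lem:hub} is $\min\{1+a,1+2/a\}=1+a$. It remains to check its hypotheses.

Let $\mu=1/(a\theta+1)$, so that $(1-\mu)/a=\theta\mu$. The assumption on $\theta$ is equivalent to
\[
\frac{a}{2\theta}+\frac12+\mu<1 .
\]
It also implies $\theta>1+\sqrt2$, so $2<a\theta+1<2\theta$, that is, $\frac1{2\theta}<\mu<\frac12$. We can therefore choose $h$ slightly above $1/2$, put $s=ah/\theta$, and choose three levels slightly above $\mu$ such that
\[
s+h+m_3\le1,\qquad \frac h\theta<\mu<m_1<m_2<m_3<h,\qquad \frac{1-m_3}{a}\ge\mu .
\]
If the hub's cost is $s$, all ratios of cost to value lie in $[h/\theta,h]$. If it is $1-m_j$, they all lie in $[\mu,\theta\mu]$. So every profile in Lemma~\ref{lem:hub} is $\theta$-competitive. The last two claims follow by taking $a$ close to 1 and $a=\sqrt2$. \qed
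\end{proof}

\section{Conclusion and Future Work}

For indivisible agents and additive valuations, the lower bound $3-1/\theta$ of Klumper and Sch\"afer is tight for every $\theta$. Against the integral optimum and with a known range, deterministic mechanisms achieve 2 for all subadditive valuations exactly as long as $\theta\le2$.

For an unknown range, the threshold for a guarantee of 2 lies in $[\varphi,2]$ for subadditive valuations and in $[\varphi,1+\sqrt2]$ for additive ones. Closing the first gap would tell whether the threshold depends on knowing the range. For a known range and $2<\theta\le3$, the optimal subadditive guarantee lies between $1+\sqrt2$ and 3. It also remains open for which valuations the guarantee of 2 can be reached in polynomial time.

\end{document}
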